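# A Prime Decomposition of Lipschitz-Robust Timed I/O Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what Lipschitz-robust timed I/O systems are made of. We consider causal systems that are defined on all input signals and have integer timing constants, and we measure perturbation by the timed Manhattan distance. In this setting, a robust timed transducer is memoryless. Moreover, every robust network of timed transducers, gates and delay elements, with feedback through the delays, is equivalent to an asynchronous sequential circuit. We then show that every robust circuit is equivalent to an acyclic network of robust cells: gates, delays, clocks, one-bit latches that are cleared when read, and accumulators over finite groups. The accumulators over a class of groups suffice for a given robust circuit exactly when every group in its stable semigroup divides a direct product of groups from the class. This is a Krohn–Rhodes theorem for robust systems, in which the critical groups take the place of the simple groups. As a by-product, we obtain a syntax for the robust formulas of past linear temporal logic.

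## 1 Introduction

A timed I/O system is Lipschitz robust if a disturbance of its input causes at most a proportional disturbance of its output. Henzinger, Otop and Samanta [11] studied how to verify this property in two incomparable models, timed transducers and asynchronous sequential circuits (ASCs). A designer would rather obtain robustness by construction, and connecting robust components without feedback does give a robust system. We ask the converse question. *Is every robust system such a network of simple robust components, and which components are needed?* Two examples show what is involved.

**Example 1.** Let $y$ be the signal $z$ delayed by one time unit. The circuit $o=z=i\vee y$ is the non-robust example of [11]: a glitch on the input $i$ is repeated forever on the output $o$. Add a second input $r$, and put
$$o=r\wedge(i\vee y),\qquad z=\neg r\wedge(i\vee y).$$
The stored bit is now visible only when it is read, and reading clears it. A glitch may circulate for arbitrarily long, but it reaches the output at most once. This circuit is robust, although no feedback-free circuit is equivalent to it. We call it the *latch*.

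**Example 2.** A meter counts modulo 4 the time steps at which its input is 1. On request, it reports the count and returns to zero. It is robust for the same reason as the latch. The textbook implementation consists of two counters modulo 2, the first of which sends a carry to the second. The carry wire is not robust, since one extra pulse displaces every carry until the next request. We shall see that this cannot be repaired. Every acyclic network of counters modulo 2, latches, gates, delays and clocks that implements the meter has a non-robust wire.

We answer the question for *timed circuits*, which combine the two models of [11]: they are networks of timed transducers, gates and delay elements, with feedback through the delays. Throughout, systems are total and causal, timing constants are integers, and robustness refers to the timed Manhattan distance. Our results are as follows.

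1. Every robust timed circuit is equivalent to an ASC. A single robust timed transducer has no memory of its past input (Theorem 8).
2. Every robust timed circuit is equivalent to an acyclic network of gates, delays, clocks, latches and *group accumulators*. An accumulator is the meter of Example 2 over an arbitrary finite group (Theorem 13).
3. An acyclic network with robust wires has no groups other than divisors of direct products of the groups of its cells (Theorem 16). This yields an exact, decidable criterion for which accumulators suffice (Theorem 18). It also shows that no finite library of robust cells is complete (Corollary 19).
4. A formula of past linear temporal logic is robust iff it can be written with the latch in place of the *since* operator (Corollary 14).

The Krohn–Rhodes theorem [13] decomposes every Mealy machine into flip-flops and machines for simple groups. It does not help directly here, because these machines expose their state at every step and are not robust. The third result shows that the obstacle is real: the step that splits a group into a normal subgroup and a quotient has no robust counterpart.

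After fixing notation (Sec. 2), we define the models (Sec. 3) and the problem (Sec. 4). We then reduce robust timed circuits to ASCs (Sec. 5), decompose them (Sec. 6), and determine the primes (Sec. 7). Proofs not given in the text are in the appendix.

**Related work.** Robustness of Mealy machines is decidable [10], and $K$-robustness of ASCs is studied in [11] by a reduction to the discrete case. Doyen et al. [9] characterize sequential circuits that are robust in a different sense, which bounds how long a disturbance persists. These works do not give a decomposition into robust components.

The closest algebraic work is that of Diekert and Walter [8], who continue a program of Schützenberger. They describe the languages whose groups lie in a given variety, using prefix codes of bounded synchronization delay. They also decompose monoids into groups by local Rees products. Our Lemma 11(2) is a real-time circuit version of that decomposition and uses the local divisor technique of [7,8]. Their results do not concern robustness. The link is made here, by Lemmas 12 and 15.

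Bojańczyk and Stefański [5] prove a Krohn–Rhodes theorem for single-use Mealy machines over infinite alphabets. One of their primes is, like our latch, a register that is emptied when read. Their restriction applies only to data values, so all classical Mealy machines, robust or not, belong to their class. Stable semigroups come from [2]. The invariance of timed automata under retimings underlies the region construction [1] and is central in [4].

## 2 Preliminaries

**Signals.** A *signal* over a finite alphabet $\Sigma$ is a right-continuous function $x:[0,\infty)\to\Sigma$ with finitely many jumps in each bounded interval. It is a *step signal* if it is constant on each $[n,n+1)$ with $n\in\mathbb N$. The *column* of $x$ at *phase* $\theta\in[0,1)$ is the sequence $x(\theta),x(\theta+1),\dots$.

The *timed Manhattan distance* up to time $T$, written $d_T(x,x')$, is the measure of $\{t<T: x(t)\ne x'(t)\}$. Other finite mismatch metrics on the alphabet would change only the constants below. A *system* is a map $F$ from all signals over $\Sigma$ to signals over $\Gamma$ that is *causal*: if $x$ and $x'$ agree on $[0,T)$, then so do $Fx$ and $Fx'$.

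**Mealy machines.** A Mealy machine $M$ is deterministic and complete, with a finite state set $Q$ and an initial state $q_0$. Reading $u$ from $q$, it reaches the state $q\cdot u$ and outputs a word $\lambda(q,u)$ of length $|u|$. It computes the *Mealy function* $f(u)=\lambda(q_0,u)$. Two states are *contemporary* if they are reachable from $q_0$ by words of the same length. We write $d_H$ for the Hamming distance between words of equal length.

**Monoids and groups.** Apart from free monoids, all semigroups are finite, and maps act on the right. A *group in* a semigroup is a subsemigroup that is a group. A semigroup *divides* $S$ if it is a homomorphic image of a subsemigroup of $S$. For a class $\mathcal G$ of groups, $\mathrm{var}(\mathcal G)$ consists of the groups that divide a finite direct product of members of $\mathcal G$. We use three standard facts.

- **(F1)** Every group in a homomorphic image of $S$ is the image of a group in $S$ [15].
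- **(F2)** A group of maps that contains a constant map is trivial. Indeed, its identity $e$ is then constant, so $\gamma=\gamma e=e$ for every element $\gamma$.
- **(F3)** For an element $c$ of a monoid $N$, the set $N_c=cN\cap Nc$ is a monoid with identity $c$ under the product $xc\circ cy=xcy$. It divides $N$, and $|N_c|<|N|$ if $c$ is not a unit [8, Sec. 2].

**Groups of a machine.** Let $\eta(u)$ be the map $q\mapsto q\cdot u$. There is an $s\ge1$ with $\eta(\Sigma^s)=\eta(\Sigma^{2s})$; we call such an $s$ *stable*. Multiples of a stable number are stable. The set $\mathrm{St}(M)=\eta(\Sigma^s)$ does not depend on the stable $s$ chosen and is called the *stable semigroup* of $M$.

The *groups of $M$* are the groups in $\mathrm{St}(M)$. The groups of a Mealy function $f$ are those of its minimal machine. That machine is a quotient of the reachable part of any $M$ computing $f$. So by (F1), every group of $f$ divides a group of $M$.

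## 3 Models of Timed I/O Systems

### 3.1 Timed transducers and timed circuits

A *timed transducer* [11] is a possibly nondeterministic timed automaton [1] over the disjoint union of $\Sigma$ and $\Gamma$. We assume that its guards compare clocks with integers. It *outputs $v$ on $w$* if it accepts a finite timed word whose projections to $\Sigma$ and $\Gamma$ are $w$ and $v$. A timed word with first timestamp 0 *represents* the signal whose value at $t$ is its last letter with timestamp at most $t$.

A timed transducer *defines* the system $F$ if the following holds for every signal $x$ and every $T>0$. If $w$ has last timestamp $T$ and represents $x$ on $[0,T)$, then there is an output on $w$, and every output on $w$ represents $Fx$ on $[0,T)$.

A *gate* applies a function between finite alphabets at each instant. A *delay element* with integer delay $d\ge1$ outputs a fixed letter on $[0,d)$ and its input at time $t-d$ afterwards. We let wires carry letters of arbitrary finite alphabets, which can be encoded in bits.

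**Definition 3 (Timed circuit).** A timed circuit is a finite network of gates, delay elements and systems defined by timed transducers, in which every cycle passes through a delay element. An *ASC* is a timed circuit without timed transducers.

By causality, the input determines all wires on $[0,1)$, then on $[0,2)$, and so on. Hence a timed circuit defines a system. Two circuits are *equivalent* if they define the same system. Rational timing constants reduce to integer ones by a change of time unit.

The *lift* of a Mealy function $f$ is the system that applies $f$ to each column separately. Every ASC defines a lift [11, Sec. 7]: the state of the machine holds the values in transit through the delay elements. Conversely, every lift is defined by an ASC that feeds the next state through a unit delay. Lifting commutes with wiring. We therefore identify an ASC with its Mealy function, and number the time steps along a column $t=1,2,\dots$.

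### 3.2 Cells

**Definition 4 (Accumulator).** For a monoid $N$, the machine $\mathrm{Acc}_N$ has state set $N$ and initial state $1$, and it reads letters $(m,b)\in N\times\{0,1\}$. In state $r$, if $b=0$, it outputs $1$ and moves to $rm$. If $b=1$, it outputs $rm$ and moves to $1$.

Times with $b=1$ are *flush times*. They cut the input into *blocks*, each ending in a flush time, and the accumulator reports the product of each block. The latch of Example 1 is the accumulator of $(\{0,1\},\vee)$. A *clock* of period $p$ has no input and outputs $t \bmod p$ at step $t$.

The *basic cells* are the gates, the unit delay elements, the clocks and the latch. An *acyclic network* has no cycles at all, so any feedback is confined to the inside of its cells.

## 4 Problem Statement

**Definition 5 (Robustness [11]).** A system $F$ is *$K$-robust* if $d_T(Fx,Fx')\le K\,d_T(x,x')$ for all $x$, $x'$ and $T$. It is *robust* if it is $K$-robust for some $K$.

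For ASCs, robustness has a simple description, in the spirit of the cycle criteria of [10].

**Lemma 6.** *Let $M$ compute $f$. The following conditions are equivalent and decidable.*

1. *The lift of $f$ is robust.*
2. *There is a $K$ with $d_H(f(u),f(v))\le K\,d_H(u,v)$ whenever $|u|=|v|$.*
3. *There is a $B$ with $d_H(\lambda(p,w),\lambda(q,w))\le B$ for all contemporary states $p,q$ and all words $w$.*

The basic cells and the accumulators are robust. For an accumulator, changing the letter at time $t$ affects only the outputs at $t$ and at the next flush time.

In an acyclic network of robust cells, every wire is a robust function of the network's input, by induction along the network. Our problem is to describe the systems that arise in this way from a given library of cells.

## 5 Robust Timed Circuits Are Sequential Circuits

A *retiming* is an increasing bijection $h$ of $[0,\infty)$ with $h(t+1)=h(t)+1$. Retimings cannot be detected by guards or delays with integer constants.

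**Lemma 7.** *Let $F$ be defined by a timed circuit. Then $F(x\circ h)=(Fx)\circ h$ for every retiming $h$. Moreover, $F$ maps step signals to step signals, and it acts on them as a Mealy function.*

The timed Manhattan distance is far from invariant under retimings. A retiming can stretch the neighborhood of one phase until it fills almost the whole time axis. A robust system must then treat that phase as it would treat a step signal.

**Theorem 8.**

1. *Every robust timed circuit is equivalent to an ASC.*
2. *A system $F$ defined by a single timed transducer is robust iff $(Fx)(t)=g_{\lfloor t\rfloor}(x(t))$ for an ultimately periodic sequence of maps $g_n:\Sigma\to\Gamma$.*

Thus the two incomparable models of [11] become strictly ordered on robust systems. The *groups of a robust timed circuit* are those of the Mealy function given by part (1).

**Remark 9.** Totality matters in part (2). If inputs are promised to hold each value for at least one time unit, a timed transducer can implement a unit delay, which is robust and has memory. The theorem also makes no claim about the accumulated delay and Skorokhod distances of [11].

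## 6 Decomposition of Robust Circuits

The construction has two steps. We first build the accumulator of an arbitrary monoid from latches and group accumulators. We then build an arbitrary robust circuit from monoid accumulators.

**Sampled delays.** A *sampled delay* receives a stream of letters in which some times are marked. At each marked time it outputs the letter of the previous marked time, or a default letter if there is none.

**Lemma 10.** *Every sampled delay is computed by an acyclic network of gates, unit delays and latches.*

**Lemma 11.**

1. *If a monoid $H$ divides $N_1\times\dots\times N_k$, then $\mathrm{Acc}_H$ is computed by an acyclic network of gates and $\mathrm{Acc}_{N_1},\dots,\mathrm{Acc}_{N_k}$.*
2. *For every monoid $N$, $\mathrm{Acc}_N$ is computed by an acyclic network of gates, unit delays, latches and accumulators of groups in $N$.*

**Queries with bounded overlap.** In general, no robust wire can carry the current state of a robust machine. We compute instead only what each output needs to know about that state.

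Let $N$ be a monoid of maps on a finite set $R$, containing the identity. A *query stream* is a sequence $(m_t,\varphi_t)_{t\ge1}$ with $m_t\in N$ and $\varphi_t:R\to\Gamma$. For $0\le i\le t$, put
$$\varphi_{i,t}(r)=\varphi_t(r\,m_{i+1}\cdots m_t),\qquad W_t=\{\,i\le t:\varphi_{i,t}\text{ is not constant}\,\}.$$
If $\varphi_{i,t}$ is constant, then $\varphi_{i-1,t}$ is constant with the same value. Hence the *window* $W_t$ is either empty or an interval ending at $t$.

The stream has *overlap at most $D$* if $0$ lies in no window and no $i$ lies in $W_t$ for more than $D$ values of $t$. The *answer* at time $t$ is then the value of the constant map $\varphi_{0,t}$.

**Lemma 12.** *For all $N$ and $D\ge1$, there is an acyclic network of gates, unit delays, latches and $D$ copies of $\mathrm{Acc}_N$ that outputs the answers on every query stream of overlap at most $D$.*

The difficulty is that windows can be arbitrarily long, and their starting points are not known in advance. The network works in rounds. Each round answers the queries whose windows span few of the queries still unanswered. A query that survives $k$ rounds has $k$ further windows nested inside its own, so $D$ rounds suffice.

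**Theorem 13 (Decomposition).** *Every robust timed circuit is equivalent to an acyclic network of basic cells and accumulators of its own groups.*

*Proof.* By Theorem 8, it suffices to treat a robust Mealy function $f$. Let $M$ be its minimal machine, let $s$ be stable, and let $B$ be as in Lemma 6. Put $R=q_0\cdot\Sigma^s$. The states in $R$ are pairwise contemporary, and words of length $s$ map $R$ into itself.

Let $N$ be the monoid of maps on $R$ that consists of the identity, the constant maps, and the restrictions of elements of $\mathrm{St}(M)$. A nontrivial group in $N$ contains no constant map, by (F2). It is also generated as a semigroup by its elements other than the identity map. So it consists of restrictions of elements of $\mathrm{St}(M)$, and by (F1) it divides a group of $f$. By Lemma 11, we may therefore use $\mathrm{Acc}_N$ as a cell.

Cut the input $a_1a_2\cdots$ into words $w_0,w_1,\dots$ of length $s$. For $t=ks+j$ with $1\le j\le s$, define a query as follows.

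- If $t=s+1$, then $m_t$ is the constant map with value $q_0\cdot w_0$. If $j=1$ and $k\ge2$, then $m_t$ is the action of $w_{k-1}$ on $R$. Otherwise $m_t$ is the identity.
- If $k\ge1$, then $\varphi_t(r)$ is the last letter of $\lambda(r,a_{ks+1}\cdots a_t)$. If $k=0$, then $\varphi_t$ is constant, and its value is the last letter of $f(a_1\cdots a_t)$.

The pair $(m_t,\varphi_t)$ depends only on $t\bmod s$, on $\min(t,s+2)$, and on the last $s+1$ input letters. It is thus computed by a clock, a chain of unit delays with a blank initial letter, and a gate. By construction, $\varphi_{0,t}$ is constant, and its value is the $t$-th output letter of $f$.

It remains to bound the overlap. Fix $i\ge1$, and let $k$ be least with $ks\ge i$. There are at most $s$ times $t$ with $i\le t\le ks$. For $r\in R$, put $r'=r\,m_{i+1}\cdots m_{ks+1}\in R$. For every $t>ks$, the letter $\varphi_{i,t}(r)$ is the last letter of $\lambda(r',a_{ks+1}\cdots a_t)$. By Lemma 6, any two states of $R$ therefore give different values of $\varphi_{i,t}$ for at most $B$ such times $t$. The overlap is at most $s+B|R|^2$, and Lemma 12 completes the proof. ∎

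The network is equivalent to the circuit, so it has the same optimal Lipschitz constant. The bound obtained by composing the constants of its cells may be much larger. We make no attempt to minimize its size.

**A logic for robust specifications.** Past LTL is built from atomic propositions with Boolean connectives, *yesterday* $\mathsf Y$ (false at the first position) and *since* $\mathsf S$. It expresses exactly the first-order properties of the prefix read so far [6,12]. A formula defines the Mealy function that outputs its truth value at each position, and we call the formula robust if this function is. The latch with data input $\alpha$ and flush input $\beta$ is the operator
$$\mathsf L(\alpha,\beta)\;=\;\beta\wedge\big((\neg\mathsf Y\beta)\;\mathsf S\;\alpha\big).$$

**Corollary 14.** *A past LTL formula is robust iff it is equivalent to a formula built from atomic propositions with Boolean connectives, $\mathsf Y$ and $\mathsf L$.*

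## 7 The Primes of Robust Composition

In general, the groups of a cascade of two machines divide wreath products of groups of its stages. This is how two counters modulo 2 produce a counter modulo 4. If the first stage is robust, direct products suffice.

**Lemma 15.** *Let $f:\Sigma^*\to\Gamma^*$ be a robust Mealy function, and let $g$ be any Mealy function with input alphabet $\Gamma$. Let $\mathcal G$ consist of the groups of $f$ and of $g$. Then every group of $g\circ f$ lies in $\mathrm{var}(\mathcal G)$.*

The reason is that a robust machine cannot reveal its position in an orbit while it stays in that orbit. If it did so once, it would do so forever.

**Theorem 16.** *Consider an acyclic network of ASCs in which every wire is a robust function of the network's input. Let $\mathcal G$ consist of the groups of its cells. Then every group of the network lies in $\mathrm{var}(\mathcal G)$.*

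*Proof.* Order the cells topologically. Let $f_j$ output the network's input together with the outputs of the first $j$ cells. Each $f_j$ is robust, and $f_0$ is the identity.

We have $f_j=g_j\circ f_{j-1}$, where $g_j$ copies its input and appends the output of cell $j$. The function $g_j$ is computed on the states of the minimal machine of that cell, and each letter acts as some letter of the cell does. So its groups divide groups of the cell. By Lemma 15 and induction, the groups of every $f_j$ lie in $\mathrm{var}(\mathcal G)$. The network's output is a projection of the last $f_j$, so it is computed on the same states. ∎

The cells in Theorem 16 need not be robust themselves; only the wires must be. The meter of Example 2 has the group $\mathbb Z_4$. Counters modulo 2 have only groups satisfying $\gamma^2=1$, and this identity passes to products and divisors. Together with the next lemma, this proves the claim made in that example.

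**Lemma 17.** *The basic cells have only trivial groups. For a group $G$, the groups of $\mathrm{Acc}_G$ are, up to isomorphism, the subgroups of $G$.*

**Theorem 18 (Characterization).** *Let $\mathcal G$ be a class of finite groups. A timed circuit is equivalent to an acyclic network of basic cells and accumulators of groups in $\mathcal G$ iff it is robust and all its groups lie in $\mathrm{var}(\mathcal G)$. Given an ASC and a finite list $\mathcal G$, this condition is decidable.*

*Proof.* Necessity follows from Theorem 16 and Lemma 17. Sufficiency follows from Theorem 13 and Lemma 11(1).

Robustness of an ASC is decidable by Lemma 6, and its groups are computable. Let $G$ be the direct product of the groups in $\mathcal G$. By Birkhoff's theorem [3], a group of order $n$ lies in $\mathrm{var}(\mathcal G)$ iff it is a quotient of the finite group of functions $G^n\to G$ generated by the $n$ projections. This can be checked. ∎

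A nontrivial finite group is *critical* if it does not lie in $\mathrm{var}(\mathcal D)$, where $\mathcal D$ is the class of its divisors of smaller order [14]. Every simple group is critical. So are $\mathbb Z_4$, $\mathbb Z_8$, $S_3$ and the quaternion group, none of which is simple.

**Corollary 19.**

1. *A robust timed circuit is equivalent to an acyclic network of basic cells iff all its groups are trivial.*
2. *The basic cells and the accumulators of critical groups suffice for all robust timed circuits. For a nontrivial group $G$, the circuit $\mathrm{Acc}_G$ is an acyclic network of robust ASCs whose groups are all smaller divisors of $G$ iff $G$ is not critical.*
3. *Let $p$ be prime and $k\ge1$. Every acyclic network of ASCs with robust wires that computes $\mathrm{Acc}_{\mathbb Z_{p^k}}$ contains a cell that has a group with an element of order $p^k$. Hence no finite library of robust cells suffices, even for the robust ASCs whose groups are cyclic 2-groups.*

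## A Proofs from Section 4

**Proof of Lemma 6.** Condition (1) implies (2) by restriction to step signals. Conversely, $d_T$ is the integral over $\theta\in[0,1)$ of the Hamming distance between the columns at phase $\theta$, cut off at time $T$. So (2) implies (1).

Assume (2). For each of the finitely many contemporary pairs $p,q$, fix words $u,v$ of equal length that reach them. Then
$$d_H(\lambda(p,w),\lambda(q,w))\le d_H(f(uw),f(vw))\le K|u|,$$
which gives (3).

Assume (3). If one input letter is changed, the two states reached after that letter are contemporary. So at most $B+1$ output letters change, and (2) follows by the triangle inequality.

Finally, form the graph on contemporary pairs with edges $(p,q)\to(p\cdot a,q\cdot a)$. Condition (3) holds iff no edge with $\lambda(p,a)\ne\lambda(q,a)$ lies on a cycle, which is decidable. ∎

## B Proofs from Section 5

**Proof of Lemma 7.** *Invariance.* For an integer $c\ge0$, the difference $t-t'$ compares with $c$ in the same way as $h(t)-h(t')$ does. Clock values are differences of timestamps, counting $0=h(0)$ as a timestamp. So applying $h$ to the timestamps of a run of a timed transducer gives another run.

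It follows that a system defined by a timed transducer commutes with $h$. So do gates and integer delays. Since the wires of a timed circuit are uniquely determined by its input, every wire commutes with $h$.

*Step signals.* If $x$ is a step signal, then $x\circ h=x$ for all $h$, so $(Fx)\circ h=Fx$. Any point of $(n,n+1)$ can be moved to any other by a retiming. Hence $Fx$ is constant on $(n,n+1)$, and on $[n,n+1)$ by right-continuity. By causality, $F$ induces a length-preserving and prefix-preserving word function $f$.

*Finitely many states.* Suppose first that $F$ is defined by a single transducer. For $u=a_1\cdots a_n$, let
$$w_u=(a_1,0)(a_2,1)\cdots(a_n,n-1)(a_n,n).$$
The word $f(u)$ ends in $b$ iff the transducer has an output on $w_u$ whose last letter with timestamp below $n$ is $b$.

A product automaton can check both the form of the input and this property of the output. It uses one more clock, reset at input events, and guesses which two input events are the last. Its untimed language is regular [1]. Erasing the output letters and the last input letter shows that $\{u: f(u)\text{ ends in }b\}$ is regular for each $b$. Hence $f$ is a Mealy function.

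In a general timed circuit with a step input, all wires carry step signals, and each component acts as a Mealy machine. A synchronous network of Mealy machines with a delay in every cycle is a Mealy machine. ∎

**Proof of Theorem 8.** (1) Let $F$ be $K$-robust, and let $f$ be the Mealy function of Lemma 7. For a signal $x$ and a phase $\theta$, let $x^\theta$ be the step signal with value $x(\theta+j)$ on $[j,j+1)$. We show that $F(x^\theta)=(Fx)^\theta$, which says that $F$ is the lift of $f$.

Fix $n\ge1$. By right-continuity, there are $\theta<\alpha<\beta<1$ such that $x$ and $Fx$ are constant on $[\theta+j,\beta+j]$ for each $0\le j<n$. For $0<\varepsilon<1/2$, let $h$ be a retiming that maps $[\varepsilon,1-\varepsilon]$ onto $[\alpha,\beta]$. Then
$$d_n(x\circ h,\,x^\theta)\le2\varepsilon n,\qquad d_n\big((Fx)\circ h,\,(Fx)^\theta\big)\le2\varepsilon n.$$
Since $F(x\circ h)=(Fx)\circ h$, robustness gives
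$$d_n\big(F(x^\theta),(Fx)^\theta\big)\le2\varepsilon n(K+1).$$
Letting $\varepsilon\to0$ shows that the two signals agree on $[0,n)$.

(2) A system of the stated form is 1-robust. Conversely, let a robust $F$ be defined by a transducer with $\kappa$ clocks. By (1), $F$ is the lift of a Mealy function $f$. Suppose that $f(ua)$ and $f(va)$ end in different letters, where $|u|=|v|=n$ and $a\in\Sigma$. We derive a contradiction by counting.

For $J\ge1$ and $S\subseteq\{0,\dots,J-1\}$, define $x_S$ on $[0,n+1)$ as follows. Its columns at phases in $[j/J,(j+1)/J)$ are $ua$ if $j\in S$, and $va$ otherwise. The $2^J$ outputs $Fx_S$ are pairwise different on $[n,n+1)$. Represent $x_S$ by the word $w_S$ with one event at each multiple of $1/J$ in $[0,n+1]$. From time $n$ on, all these events carry the letter $a$.

Choose an accepting run $\rho_S$ with input $w_S$, and cut it just after the input event at time $n$. Let $r_1,\dots,r_\kappa\in[0,n]$ be the last reset times of the clocks at the cut. The *type* of $S$ consists of:

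- the location at the cut, and the last output letter before the cut;
- the integers $\lfloor Jr_1\rfloor,\dots,\lfloor Jr_\kappa\rfloor$;
- the order, with ties, of $0$ and the fractional parts of $Jr_1,\dots,Jr_\kappa$.

There are $O(J^\kappa)$ types. So for large $J$, two sets $S\ne S'$ have the same type. There is then an increasing bijection $h$ of $[0,\infty)$ with $h(t+1/J)=h(t)+1/J$ that maps the reset times for $S$ to those for $S'$. It is a retiming and fixes all multiples of $1/J$. Hence $h(\rho_S)$ is an accepting run with input $w_S$, and at the cut it has the same location and clock values as $\rho_{S'}$.

Follow $\rho_{S'}$ up to the cut and $h(\rho_S)$ after it. This is an accepting run with input $w_{S'}$. On $[n,n+1)$, its output agrees with that of $h(\rho_S)$, which is $Fx_S$. But it must be $Fx_{S'}$, a contradiction.

So the last letter of $f(ua)$ is a function $g_{|u|}(a)$ of $|u|$ and $a$. For a fixed letter $b$, we have $g_n(a)=\lambda(q_0\cdot b^n,a)$, which is ultimately periodic in $n$. ∎

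## C Proofs from Section 6

**Proof of Lemma 10.** Use one latch for each letter $c$, flushed at the marked times. Its data input at time $t$ is true iff time $t-1$ was marked and carried $c$. At a marked time, exactly the latch for the previous marked letter fires. If there is no previous marked time, no latch fires. A gate decodes the result. ∎

**Proof of Lemma 11.** (1) Accumulators run in parallel with a common flush input compute the accumulator of the direct product. Let $\psi$ map a subsemigroup $S$ of the product onto $H$. Replace each input element by a fixed preimage in $S$. Blocks are nonempty, so the product of each block lies in $S$. Apply $\psi$ to it at flush times, and output $1$ at other times.

(2) We use induction on $|N|$. If $N$ is a group, there is nothing to prove. Otherwise, a minimal generating set of $N$ contains a non-unit $c$, and the other generators generate a proper submonoid $N'$. By (F3), $N_c$ is also smaller than $N$. By (F1), the groups in $N'$ and $N_c$ divide groups in $N$. So by induction and part (1), we may use $\mathrm{Acc}_{N'}$ and $\mathrm{Acc}_{N_c}$ as cells.

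Every $m\in N\setminus N'$ has a factorization $m=xyz$ with $x,z\in N'$ and $y\in N_c$. To obtain one, write $m$ as a product of generators, and let $y$ run from the first $c$ to the last. Fix such a factorization for each $m$.

Call a time $t$ *heavy* if its input $m_t$ is not in $N'$, and write $m_t=x_ty_tz_t$. Call the other times *light*, and put $x_t=m_t$ and $z_t=1$ for them. If a block has heavy times $h_1<\dots<h_k$, its product is
$$\alpha_0\,y_{h_1}\,\alpha_1\,y_{h_2}\cdots y_{h_k}\,\alpha_k,$$
where $\alpha_0,\dots,\alpha_k\in N'$ collect, in order, the factors $x_t$ and $z_t$ lying before, between and after the $y_{h_j}$. Call the heavy times and the flush times *events*. The network has four parts.

*(a) The factors $\alpha_j$.* Put $z'_t=z_t$ if $t$ is not a flush time. Put $z'_t=1$ if $t$ is a flush time or $t=0$. Feed $z'_{t-1}x_t$ to $\mathrm{Acc}_{N'}$, flushed at all events. At time $h_j$, it outputs $\alpha_{j-1}$. If the block ends at a light time, it outputs $\alpha_k$ at that time. If the block ends at a heavy time $t$, then $\alpha_k=z_t$ is available directly.

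*(b) The first heavy time.* A sampled delay, marked at the events, tells at each event whether the previous event exists and is not a flush time. This holds iff the current block has an earlier heavy time. So gates can recognize $h_1$, and can tell at the end of the block whether $k=0$.

*(c) The middle factor.* Feed $\mathrm{Acc}_{N_c}$ with $y_{h_1}$ at time $h_1$, with $c\,\alpha_{j-1}y_{h_j}$ at time $h_j$ for $j\ge2$, and with its identity $c$ at light times. Flush it at the original flush times. For $y,y'\in N_c$ and $\alpha\in N$, we have $c\alpha y'\in N_c$ and $y\circ(c\alpha y')=y\alpha y'$. So if $k\ge1$, its output at the end of the block is
$$\mu=y_{h_1}\alpha_1y_{h_2}\cdots\alpha_{k-1}y_{h_k}.$$

*(d) The factor $\alpha_0$.* Use one latch for each element of $N'$, flushed at the original flush times. At time $h_1$, set the latch for $\alpha_0$. If $k\ge1$, this delivers $\alpha_0$ at the end of the block.

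At the end of a block, a gate outputs $\alpha_0\mu\alpha_k$ if $k\ge1$, and the output of (a) if $k=0$. At all other times it outputs $1$. Parts (c) and (d) read from (a) and (b), which read only the input, so the network is acyclic. ∎

**Proof of Lemma 12.** We construct sets of times $U_0\supseteq U_1\supseteq\dots\supseteq U_D$, each carried by a Boolean wire, such that the answer has been computed at all times outside $U_k$. Let $U_0$ be the set of times $t$ at which $\varphi_t$ is not constant. These are exactly the times with $W_t\ne\emptyset$. At all other times, a gate reads the answer from $\varphi_t$.

*One round.* Suppose that $U_k$ is given. For $t\in U_k$, list the elements of $U_k$ that are at most $t$ in decreasing order as $t_0=t,t_1,t_2,\dots$, and continue with zeros when they run out. Feed the $m_t$ to a copy of $\mathrm{Acc}_N$ flushed at the times in $U_k$. At time $t$, it outputs $m_{t_1+1}\cdots m_{t_0}$.

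Pass this output through a chain of $D-1$ sampled delays, marked at $U_k$ and with default $1$. At time $t$, they supply the products $m_{t_{j+1}+1}\cdots m_{t_j}$ for $1\le j<D$. A gate can now compute the map $\varphi_{t_D,t}$. If this map is constant, its value is the answer at $t$. Otherwise we put $t$ in $U_{k+1}$.

*Nesting.* We claim that for every $t\in U_{k+1}$, there is a $t'<t$ in $U_k$ with $W_{t'}\subseteq W_t$. Indeed, $t_D\in W_t$, so $t_D\ge1$. Thus $t_1,\dots,t_D$ are distinct elements of $U_k$, and they lie in the interval $W_t$.

Let $i=\min W_t$. The $D+1$ windows $W_t,W_{t_1},\dots,W_{t_D}$ cannot all contain $i$. So some $W_{t_j}$ misses $i$. This window is an interval whose right end $t_j$ lies in $[i,t)$. Hence it is contained in $W_t$, which proves the claim.

*Termination.* If $U_D$ were nonempty, the claim would give $D+1$ distinct times in $U_0$ with nested windows. These windows are nonempty, and a point of the innermost one would lie in all $D+1$ of them. Hence $U_D=\emptyset$. A final gate selects, at each time, the answer from the stage that found it. ∎

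**Proof of Corollary 14.** A formula built with Boolean connectives, $\mathsf Y$ and $\mathsf L$ is an acyclic network of gates, unit delays and latches, and is therefore robust. Conversely, every such network with a Boolean output can be written as such a formula, after encoding its wires in bits. So it suffices to decompose a robust formula without clocks or nontrivial accumulators.

The words that satisfy a past LTL formula at their last position form an aperiodic language [6]. The minimal Mealy machine $M$ of the formula is a quotient of the minimal automaton of this language. So all groups in the transition monoid of $M$ are trivial.

In particular, for a fixed letter $b$, there is an $n$ with $\eta(b^n)=\eta(b^{n+1})$. The state $q^*=q_0\cdot b^n$ is reachable by words of every length at least $n$. Hence, for every state $p$ and every word $w$ of length $n$, the state $p\cdot w$ is contemporary with $q^*$. By Lemma 6 and the triangle inequality, the outputs from *any* two states on the same word differ in at most $n+2B$ positions.

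Let $R=Q$, and let $N$ be the transition monoid together with the constant maps. By (F2), all groups in $N$ are trivial. Let $m_1$ be the constant map with value $q_0$. Put $m_t=\eta(a_{t-1})$ for $t\ge2$, and $\varphi_t(r)=\lambda(r,a_t)$ for $t\ge1$. This stream is computed by a unit delay and a gate, and its answers are the outputs of $M$.

For $t>i\ge1$, the letter $\varphi_{i,t}(r)$ is the last letter of $\lambda(r\cdot a_i,\,a_{i+1}\cdots a_t)$. So the overlap is at most $1+(n+2B)|Q|^2$. Lemmas 11 and 12 give the required network. ∎

## D Proofs from Section 7

**Proof of Lemma 15.** Let $M_1$ and $M_2$ be the minimal machines of $f$ and $g$, with state sets $P$ and $Q$. Let $\lambda$ be the output map of $M_1$. Their cascade $M$ has state set $P\times Q$ and transitions
$$(p,q)\cdot u=\big(p\cdot u,\;q\cdot\lambda(p,u)\big).$$
It computes $g\circ f$, so it suffices to show that every group $G$ in $\mathrm{St}(M)$ lies in $\mathrm{var}(\mathcal G)$.

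Choose $s$ stable for all three machines. For each $\gamma\in G$, choose a word $u_\gamma\in\Sigma^s$ that induces it. Let $e$ be the identity of $G$. Let $\pi:G\to\mathrm{St}(M_1)$ be the homomorphism given by the action on the first component. The group $\pi(G)$ permutes the set $P_e=P\pi(e)$, and $\pi(e)$ fixes this set pointwise.

Let $p$ and $p'=p\,\pi(\delta)$ lie in the same orbit $O\subseteq P_e$. The state $p$ is reachable, and we have $p=p\cdot u_e$ and $p'=p\cdot u_\delta$. So $p$ and $p'$ are contemporary.

For $\gamma\in G$, the word $u_\gamma^{|G|}$ leads each of $p$ and $p'$ back to itself. If $\lambda(p,u_\gamma)\ne\lambda(p',u_\gamma)$, then the outputs from $p$ and $p'$ on $u_\gamma^{k|G|}$ differ in at least $k$ positions, for every $k$. This contradicts Lemma 6. Hence $\lambda(p,u_\gamma)$ is the same word $v_{O,\gamma}\in\Gamma^s$ for all $p\in O$.

Let $\psi_O(\gamma)\in\mathrm{St}(M_2)$ be the map induced by $v_{O,\gamma}$. For all $p\in O$ and $q\in Q$,
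$$(p,q)\,\gamma=\big(p\,\pi(\gamma),\;q\,\psi_O(\gamma)\big).$$
Since $p\,\pi(\gamma)$ is again in $O$, applying this formula twice gives $\psi_O(\gamma\delta)=\psi_O(\gamma)\psi_O(\delta)$. So $\psi_O$ is a homomorphism, and $\psi_O(G)$ is a group in $\mathrm{St}(M_2)$.

Finally, $\gamma=e\gamma$ is determined by its restriction to the image of $e$, which lies in $P_e\times Q$. By the displayed formula, $\gamma$ is therefore determined by $\pi(\gamma)$ and the maps $\psi_O(\gamma)$. Thus $G$ embeds in the direct product $\pi(G)\times\prod_O\psi_O(G)$, whose factors are groups of $f$ and of $g$. ∎

**Proof of Lemma 17.** A gate has one state. In a unit delay, every nonempty word acts as a constant map. In a clock, all words of a given length act alike, so the stable semigroup has one element. These cells therefore have only trivial groups.

The machine $\mathrm{Acc}_N$ is minimal: the state $r$ is reached by the letter $(r,0)$ and revealed by the letter $(1,1)$. A word containing a flush acts as a constant map, and any other word acts as a right multiplication. Padding with the letter $(1,0)$ shows that every right multiplication lies in the stable semigroup.

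The right multiplications form a monoid isomorphic to $N$. By (F2), the groups of $\mathrm{Acc}_N$ are thus, up to isomorphism, the groups in $N$. For the latch these are trivial, and for $N=G$ they are the subgroups of $G$. ∎

**Proof of Corollary 19.** (1) This is Theorem 18 with $\mathcal G=\emptyset$.

(2) By induction on the order, every finite group lies in $\mathrm{var}(\mathcal C)$, where $\mathcal C$ is the class of its critical divisors. The first claim now follows from Theorem 18.

If $G$ is not critical, Lemma 11(1) builds $\mathrm{Acc}_G$ from gates and accumulators of smaller divisors of $G$. By Lemma 17, all groups of these cells are smaller divisors of $G$. Conversely, given a network as in the statement, Theorem 16 and Lemma 17 show that $G$ is not critical.

(3) Suppose that no group of any cell has an element of order $p^k$. Let $n$ be the least common multiple of the orders of all elements of these groups. Then $p^k$ does not divide $n$. The identity $\gamma^n=1$ passes to direct products and divisors, and it fails in $\mathbb Z_{p^k}$. This contradicts Theorem 16 and Lemma 17.

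Finally, the cells of a finite library of robust timed circuits are ASCs by Theorem 8, and they have finitely many groups. If $2^k$ exceeds the orders of all these groups, the library cannot compute $\mathrm{Acc}_{\mathbb Z_{2^k}}$. ∎
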